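# SHARP DISPARITY AMPLIFICATION IN ALLOCATION-DEPENDENT CONSENSUS CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fair $k$-means Consensus Clustering (FKCC) weights the distortion of each group–cluster cell by the squared fraction of the group placed in that cell. The paper that introduced it shows, on six objects, that this weighting can make a clustering less fair. We determine how large the effect can be. A rule that ignores the protected group $G$ satisfies the data processing inequality $I(G;Q)\le I(G;\mathbf h)$, where $\mathbf h$ is the input row and $Q$ is the output cluster. For fixed $k\ge3$ and large $m$, we construct ensembles of $m$ base partitions with two equal-sized groups at total variation distance $O(m^{-2})$ and with $I(G;\mathbf h)=O(m^{-3})$. Nevertheless, every global FKCC minimizer has a cluster containing over 99% of one group and under 1% of the other. Both exponents are optimal for global minimizers of the population objective, provided no row has mass above $1/(7k\sqrt m)$ in either group. Under these conditions, the worst-case ratio $I(G;Q)/I(G;\mathbf h)$ is $\Theta(m^3)$. The upper bound uses the equal norms of association vectors. Without equal norms, two large samples from the same distribution can be almost completely segregated with probability above $1/4$.

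## 1 INTRODUCTION

A clustering ensemble describes each object by its labels in $m$ base partitions, and a consensus rule turns this description into one of $k$ output clusters. Group-representation fairness asks that the protected groups have the same distribution over these clusters. A rule that never sees the group label has a basic guarantee: the groups cannot differ more in its output than in its input.

Anonymous (2027) introduced FKCC, which uses the group label to reweight the consensus distortion. That paper reports lower disparity than unweighted $k$-means consensus clustering (KCC) on nine benchmarks. Its Proposition 1 also gives an instance where the profile discrepancy $\Delta_{\rm prof}$ rises from $0$ to $1/18$. Its two upper bounds leave the extent of this effect open. Its Corollary 1 treats the cell-average distortions as fixed, and the bound in its Proposition 4 need not vanish even for identical groups.

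This raises the question studied here: *how similar must the groups be before a global FKCC minimizer is forced to allocate them similarly?*

The answer depends on the number of base partitions. Two groups can share nearly the same optimal centers while preferring very different cluster sizes. A rare row then decides which sizes each group adopts, and the shared centers reward placing the groups in different clusters. The equal norms of association vectors limit this mechanism, and we find the exact order of that limit.

We prove three results.

- **A lower bound.** For each fixed $k\ge3$, a total variation distance of $O(m^{-2})$ can cause almost complete segregation at every global minimizer. The construction uses raw association vectors of two-cluster base partitions. It applies to both the finite and the population objective.
- **A matching upper bound.** For equal-norm representations, we bound the disparity of every population minimizer with positive cell distortions by the distance between the input laws. For two equal groups without heavy rows and fixed $k\ge3$, the worst-case amplification of mutual information is $\Theta(m^3)$.
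- **Necessity of equal norms.** For representations that are only bounded, no such inequality holds. Sampling noise alone can segregate two identically distributed groups.

## 2 Related Work

**Size-weighted clustering.** The unweighted reference is KCC (Wu et al., 2015). With one group, FKCC belongs to the size-weighted variance objectives studied through weighted Voronoi diagrams by Inaba et al. (1994). Related objectives admit nested clusters separated by spheres (Boros & Hammer, 1989). Our constructions use this geometry, together with the coupling that arises when several groups share the centers.

**Unintended effects of fair clustering.** Bounding output disparity by a distance between group laws is standard in fair representation learning (Madras et al., 2018). Dickerson et al. (2024) give examples where fair clustering lowers welfare, including one where socially fair clustering destroys proportional representation. Chhabra et al. (2023) show experimentally that changing some group labels can damage several fair clustering algorithms. We know of no earlier matching bounds on the disparity that FKCC creates from nearly identical groups.

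**Stability.** The idea that tied optima cause instability is due to Ben-David et al. (2006). Here the tied allocations must also be compatible with a single set of centers. Bansil & Kitagawa (2020) and Bansil (2020) prove stability of cell masses in optimal transport with storage fees, where the sites are fixed and the fee is added to the transport cost. In FKCC the centers move and the mass multiplies the cost. We begin with the standard device of adding two first-order inequalities, and use global optimality to control the resulting nonconvex term.

## 3 Allocation-Dependent Consensus Clustering

### 3.1 Finite and Population Objectives

Let $\mathcal X\subset\mathbb R^d$ be finite. Group $t\in\{1,\dots,T\}$ has share $\rho_t>0$ and law $P_t$ on $\mathcal X$. An *allocation* consists of nonnegative measures $\pi_{t1},\dots,\pi_{tk}$ summing to $P_t$ for each $t$. Given centers $\mathbf u_1,\dots,\mathbf u_k$, put

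$$p_{tq}=\pi_{tq}(\mathcal X),\qquad \ell_{tq}=\int\|\mathbf h-\mathbf u_q\|^2\,d\pi_{tq},\qquad R=\sum_t\rho_t\sum_q p_{tq}^2\ell_{tq}. \tag{1}$$

A *population minimizer* minimizes $R$ globally over allocations and centers. The optimal center of a nonempty cluster is a weighted mean, so we keep all centers in the convex hull of $\mathcal X$.

For a sample of $n$ objects with group sizes $n_t$, use the empirical shares and laws, require $n_t\pi_{tq}$ to be integer-valued, and require nonempty clusters. Then $nR$ is exactly the FKCC objective of Anonymous (2027, Eq. (2)). We call its global minimizers *finite minimizers*. The population problem allows a row to be split because the finite problem may separate objects with the same row.

A *raw association vector* concatenates the one-hot labels from $m$ base partitions. It has squared norm $m$, and two distinct such vectors have squared distance at least $2$.

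Following the source paper, write $\mathbf p_t=(p_{tq})_q$, $\bar{\mathbf p}=\sum_t\rho_t\mathbf p_t$, and

$$\Delta_{\rm prof}=\sum_t\rho_t\|\mathbf p_t-\bar{\mathbf p}\|^2,\qquad \lambda=\min_{p_{tq}>0}\frac{\ell_{tq}}{p_{tq}}.$$

### 3.2 Input and Output Disparity

We compare laws by total variation and triangular discrimination:

$$\mathrm{TV}(P,P')=\tfrac12\|P-P'\|_1,\qquad D(P,P')=\sum_{\mathbf h}\frac{(P(\mathbf h)-P'(\mathbf h))^2}{P(\mathbf h)+P'(\mathbf h)},$$

with $0/0=0$. They satisfy $2\,\mathrm{TV}^2\le D\le2\,\mathrm{TV}$. For two equal groups, Topsøe (2000) gives

$$\tfrac14D(P_1,P_2)\le I(G;\mathbf h)\le\tfrac{\ln2}{2}D(P_1,P_2). \tag{2}$$

The same inequalities relate $I(G;Q)$ to $D(\mathbf p_1,\mathbf p_2)$.

A group-blind rule cannot increase any of these quantities. This includes an optimal KCC solution, which keeps identical rows together whenever there are more than $k$ distinct rows.

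### 3.3 Optimality Conditions

Define the *price* of a row in a cell, and its least price, by

$$g_{tq}(\mathbf h)=p_{tq}^2\|\mathbf h-\mathbf u_q\|^2+2p_{tq}\ell_{tq},\qquad \psi_t(\mathbf h)=\min_q g_{tq}(\mathbf h).$$

**Lemma 1 (Prices).** *At a population minimizer, $\pi_{tq}$ is supported where $g_{tq}=\psi_t$. If $\lambda>0$, every cell is occupied.*

*Proof.* The derivative of $R$ with respect to $\pi_{tq}(\mathbf h)$ is $\rho_tg_{tq}(\mathbf h)$, which gives the first claim. An empty cell has price zero, whereas occupied cells have positive prices when $\lambda>0$. □

**Lemma 2 (Limits).** *Fix $\mathcal X$ and $k$. Consider instances whose shares and laws converge to $\rho_t>0$ and $P_t$. They may be population instances, or finite instances with $n\to\infty$. Every sequence of their minimizers has a limit point, and each limit point is a population minimizer for $(\rho_t,P_t)_t$.*

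*Proof.* Allocations and centers lie in a compact set, and $R$ is continuous. Any allocation of the limiting instance can be approximated by applying its assignment probabilities to the approximating laws. In the finite case, rounding and filling empty clusters move a bounded number of objects. Optimality therefore passes to the limit. □

## 4 Theoretical Analysis

We first give the lower bound, then the matching guarantee, and finally the failure of that guarantee for unequal norms. Complete proofs are in Appendices A–C.

### 4.1 Segregation of Nearly Identical Groups

**Theorem 1 (Lower bound).** *Fix $k\ge3$ and $\gamma\in(0,1/2)$. There is $C=C(k,\gamma)$ with the following property. For all sufficiently large $m$, there are laws $P_1,P_2$ on the raw association vectors of $m$ two-cluster base partitions such that:*

*(i) The laws have a common support, on which $P_t(\mathbf h)\le C/m$ and $|P_1(\mathbf h)/P_2(\mathbf h)-1|\le C/m$. Moreover,*

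$$\mathrm{TV}(P_1,P_2)\le Cm^{-2},\qquad D(P_1,P_2)\le Cm^{-3}.$$

*(ii) With equal shares, every population minimizer has $\lambda>1$ and a cluster $q$ with*

$$p_{1q}>1-\gamma,\qquad p_{2q}<\gamma.$$

*There are also finite ensembles with two equal-sized groups whose empirical laws satisfy (i) and whose finite minimizers all satisfy (ii).*

On these instances KCC has $\Delta_{\rm prof}=O(m^{-4})$, while FKCC has $\Delta_{\rm prof}\ge(1-2\gamma)^2/4$. The FKCC label identifies the protected group with error below $\gamma$. No classifier based on the input row has accuracy above $1/2+O(m^{-2})$.

The construction ties several allocations in cost. One keeps almost all of a group in a single cluster, and another divides that mass among several clusters. Their centers lie within $O(m^{-1/2})$ of each other, so sharing centers costs only $O(1/m)$. A row at squared distance $\Theta(m)$ from the others can outweigh this cost through a mass difference of $O(m^{-2})$. That row has mass $\Theta(1/m)$ in both groups, so the difference contributes only $O(m^{-3})$ to $D$.

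### 4.2 A Matching Bound for the Complete Objective

**Theorem 2 (Approximate data processing).** *Suppose $\|\mathbf h\|=B$ for all $\mathbf h\in\mathcal X$. Consider any population minimizer with $\lambda>0$, and put $\kappa=B^2/\lambda$. For a universal constant $C$,*

$$\Delta_{\rm prof}\le Ck^4\min\Big\{\kappa^3\max_{s,t}D(P_s,P_t),\ \ \kappa^2\max_{s,t}\mathrm{TV}(P_s,P_t)\Big\}. \tag{3}$$

*If $T=2$, then for any shares,*

$$D(\mathbf p_1,\mathbf p_2)\le Ck^4\kappa^3D(P_1,P_2). \tag{4}$$

The bound uses the same $\lambda$ as Proposition 4 of the source paper, but it vanishes when the laws coincide. Its constant does not depend on the dimension or the number of groups, and it does not require a unique minimizer. Theorem 1 has $\kappa<m$, so neither exponent of $\kappa$ can be lowered for any $k\ge3$.

For association vectors, a condition on the input controls $\lambda$. Call a law *diffuse* if every row has mass at most $1/(7k\sqrt m)$.

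**Proposition 1 (Diffuse laws).** *If all $P_t$ are diffuse laws on raw association vectors, every population minimizer has $\lambda\ge1/2$, and hence $\kappa\le2m$.*

**Corollary 1 (Sharp amplification).** *Fix $k\ge3$ and take two equal groups. As $m\to\infty$,*

$$\sup\frac{I(G;Q)}{I(G;\mathbf h)}=\Theta(m^3),$$

*where the supremum is over distinct diffuse laws on raw association vectors of $m$ base partitions, and over their population minimizers. Within this class, $\mathrm{TV}(P_1,P_2)=o(m^{-2})$ forces $\Delta_{\rm prof}\to0$, whereas $\mathrm{TV}(P_1,P_2)=O(m^{-2})$ does not.*

*Proof.* The upper bounds follow from Theorem 2, Proposition 1 and (2). The laws in Theorem 1 are diffuse for large $m$. With $\gamma=1/4$ they give $I(G;Q)=\Omega(1)$ and $I(G;\mathbf h)=O(m^{-3})$. □

### 4.3 Representations with Unequal Norms

The statistical model of Anonymous (2027) assumes only $\|\mathbf h\|\le B$. In that generality, the groups need not differ at all.

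**Theorem 3 (Segregation from sampling noise).** *Let $k=2$ and fix a sufficiently small $\gamma>0$. Draw two groups of $n_0$ points each, all independently, from*

$$P=(1-\gamma)\,\mathrm{Unif}\{-1,1\}+\gamma\,\mathrm{Unif}\{-2/\gamma,\,2/\gamma\}.$$

*For all sufficiently large $n_0$, with probability above $1/4$, every finite minimizer has $\lambda>1/2$ and*

$$\Delta_{\rm prof}\ge\tfrac12(1-4\gamma)^2.$$

*The same two inequalities hold at every population minimizer for some pairs of laws arbitrarily close to $P$, with equal shares. Thus Theorem 2 is false if $\|\mathbf h\|=B$ is weakened to $\|\mathbf h\|\le B$.*

For comparison, $1/2$ is the largest possible discrepancy with two clusters.

## 5 Conclusion

Allocation-dependent weighting can turn a very small difference between groups into almost complete segregation. For two equal groups with diffuse association laws and fixed $k\ge3$, population minimizers amplify mutual information by $\Theta(m^3)$ in the worst case. Equal norms are essential to this guarantee.

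These results concern global minimizers with quadratic weights. They do not determine which local optimum coordinate descent reaches. The lower bound is asymptotic and makes no claim about benchmarks with $m=20$. The upper bound transfers to finite samples only in the limit described by Lemma 2. We have not determined the best dependence on $k$, or the sharp exponents for $k=2$.

## A Derivation of the Lower Bound

We first build a problem with exactly tied minimizers and then realize it with association vectors. The constants $W,N,\tau$ are chosen in this order and depend only on $k$ and $\gamma$. After that, $m\to\infty$.

### A.1 A Reduced Problem with Tied Minimizers

Let $\Delta_j$ be the probability simplex in $\mathbb R^j$, and define

$$s_j=\min_{y,z\in\Delta_j}\sum_{q=1}^j y_q^2(y_q+z_q).$$

For fixed $y$, an optimal $z$ is supported on the smallest coordinates of $y$. Up to permutation, we therefore minimize the strictly convex function $\sum_qy_q^3+y_1^2$. For $j\ge2$, its minimizer has $y_1=b_j$ and all other coordinates equal, where

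$$3b_j^2+2b_j=3\Big(\frac{1-b_j}{j-1}\Big)^2,\qquad 0<b_j<1/j.$$

Put $b_1=1$. The minimizing pair is unique up to permutation, with $z=\mathbf e_1$. The equation shows that $b_j$ strictly decreases in $j$. So does $s_j$, because the minimizing $y$ has full support.

Now set

$$\omega=\min_{2\le i\le k-1}\frac{s_{k-i}-s_{k-1}}{1-i^{-2}}>0,\qquad V_i=\frac{\omega}{i^2}+s_{k-i}\quad(1\le i\le k-1).$$

This is where $k\ge3$ is needed. We have $V_i\ge V_1$ for all $i$, with equality for some $i\ge2$. Let $\mathcal I=\{i:V_i=V_1\}$ and $i_*=\max\mathcal I\ge2$.

A triple $(x,y,z)\in\Delta_k^3$ has *pattern $i$* if $x$ is uniform on $i$ coordinates, called *cores*, and $(y,z)$ is the above minimizer on the other $k-i$ coordinates, called *shells*. For an integer $W\ge2$, put $r=(\omega W)^{1/3}$ and

$$\phi(x,y,z)=\sum_q w_q^2L_q,\qquad w_q=rx_q+y_q,\qquad L_q=\frac rWx_q+y_q+z_q.$$

**Lemma 3 (Exact ties).** *For all sufficiently large $W$, the minimizers of $\phi$ are exactly the triples with a pattern in $\mathcal I$.*

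*Proof.* Since $r/W=\omega/r^2$, dropping nonnegative terms gives

$$\phi\ge\omega\sum_qx_q^3+\sum_qy_q^2(y_q+z_q)+r^2\sum_qx_q^2(y_q+z_q). \tag{5}$$

Call a triple *separated* if $x$ and $y+z$ have disjoint supports. For such a triple, $\phi$ equals the first two terms in (5). If $x$ has $i$ nonzero coordinates, this value is at least $V_i$, with equality exactly at pattern $i$. It therefore suffices to show that all minimizers are separated.

Suppose not, along a sequence $W\to\infty$. These minimizers have $\phi\le V_1$, so

$$x_q^2(y_q+z_q)\le V_1/r^2. \tag{6}$$

A subsequence converges to a separated triple. By (5), its value is at most $V_1$, so it has a pattern in $\mathcal I$.

Along this subsequence, (6) gives $w_q=\Theta(r)$ and $L_q=O(r^{-2})$ on the cores of the limit. On its shells, (6) gives $x_q=O(1/r)$, so $w_q$ and $L_q$ are $\Theta(1)$. The partial derivatives are

$$\partial_{x_q}\phi=2rw_qL_q+\omega w_q^2/r^2,\qquad \partial_{y_q}\phi=2w_qL_q+w_q^2,\qquad \partial_{z_q}\phi=w_q^2.$$

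The first is $O(1)$ on cores and $\Omega(r)$ on shells. The other two are $\Omega(r^2)$ on cores and $O(1)$ on shells. First-order optimality eventually forces $x=0$ on shells and $y=z=0$ on cores. The minimizers are then separated, a contradiction. □

Fix $W$ large enough that Lemma 3 holds, $1/(r+1)<\gamma$, and $2(k/r)^3\le1/(8k^2)$.

### A.2 The Ensemble

Encode the labels of an object by $\boldsymbol\xi\in\{0,1\}^m$, so that $\mathbf h=(\boldsymbol\xi,\mathbf 1-\boldsymbol\xi)$. Centers have the form $\mathbf u=(\mathbf v,\mathbf 1-\mathbf v)$, and $\|\mathbf h-\mathbf u\|^2=2\|\boldsymbol\xi-\mathbf v\|^2$.

For $m>\max\{W,N,\tau\}$ sufficiently large, let

$$m'=\lfloor m/N\rfloor,\qquad f_1=\frac Wm\Big(1+\frac\tau m\Big),\qquad f_2=\frac Wm\Big(1-\frac\tau m\Big).$$

The measure $(r+1)P_t$ is uniform within each of three types:

| Type | Rows $\boldsymbol\xi$ | $\lVert\boldsymbol\xi\rVert^2$ | Total mass |
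|---|---|---|---|
| Inner | $\mathbf e_1,\dots,\mathbf e_{m'}$ | $1$ | $r-f_t$ |
| Outer | the $m$ cyclic shifts of $W$ consecutive ones | $W$ | $1$ |
| Far | $\mathbf 1$ | $m$ | $f_t$ |

Every row has mass $O(1/m)$. The likelihood ratio is $1+O(m^{-2})$ on inner rows, $1$ on outer rows, and $1+O(1/m)$ on the far row. This proves part (i).

For the rest of this appendix, multiply all masses by $r+1$. Let $w_{tq}=(r+1)p_{tq}$ be the mass of a cell, and let $\mathbf m_{tq}$ be the integral of $\boldsymbol\xi$ over it. Let $x_t,y_t,z_t\in\Delta_k$ record how group $t$ divides the three types among clusters.

The optimal center is $\mathbf v_q=\sum_tw_{tq}^2\mathbf m_{tq}/\sum_tw_{tq}^3$. Substituting it shows that the objective is a positive constant times

$$W(A_1+A_2)-\Gamma, \tag{7}$$

where

$$A_t=\frac1W\sum_qw_{tq}^2\big[(r-f_t)x_{tq}+Wy_{tq}+mf_tz_{tq}\big],\qquad \Gamma=\sum_q\frac{\|\sum_tw_{tq}^2\mathbf m_{tq}\|^2}{\sum_tw_{tq}^3}.$$

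Empty clusters contribute zero. By Cauchy–Schwarz,

$$0\le\Gamma\le\sum_{t,q}w_{tq}\|\mathbf m_{tq}\|^2. \tag{8}$$

Inner rows contribute a vector of norm at most $r/\sqrt{m'}$ to $\mathbf m_{tq}$. The other rows contribute at most $3W/m$ per coordinate. Hence $\Gamma=O(1/m)$, with a constant independent of $\tau$.

Put $\widehat\Gamma=m'\Gamma/r^3$. Define $\widehat\Gamma_0$ in the same way, with the same masses but only the inner contributions to the moments. For fixed masses, $\sqrt\Gamma$ is a seminorm in the moments. Thus (8) and $r\ge1$ give

$$\widehat\Gamma_0\le4,\qquad \big|\widehat\Gamma^{1/2}-\widehat\Gamma_0^{1/2}\big|\le\frac{6W}{r\sqrt N}.$$

Fix $N$ so large that every allocation satisfies

$$|\widehat\Gamma-\widehat\Gamma_0|\le\frac1{10k^2}. \tag{9}$$

### A.3 The Groups Choose Different Patterns

Let $\beta(x,y,z)=\sum_q(rx_q+y_q)^2z_q$. Since $f_t\le2W/m$,

$$A_t=\phi(x_t,y_t,z_t)\pm\frac\tau m\beta(x_t,y_t,z_t)+O(1/m).$$

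The sign is positive for group 1 and negative for group 2. The error is uniform over allocations, with a constant independent of $\tau$.

By (7) and (8), there is therefore a constant $K$, independent of $\tau$, such that at any population minimizer each group's triple minimizes $\phi\pm(\tau/m)\beta$ to within $K/m$.

At pattern $i$, we have $\beta=b_{k-i}^2$, which strictly increases in $i$. Fix $\tau$ so that $K/\tau$ is smaller than every gap between these values.

Take any sequence of population minimizers with $m\to\infty$, and pass to a subsequence on which both triples converge. The limits minimize $\phi$, so they have patterns in $\mathcal I$. Compare group 1 with pattern $1$ and group 2 with pattern $i_*$. Since $\phi\ge V_1$ everywhere,

$$\beta(x_1,y_1,z_1)\le b_{k-1}^2+K/\tau,\qquad \beta(x_2,y_2,z_2)\ge b_{k-i_*}^2-K/\tau.$$

Group 1 therefore converges to pattern $1$, and group 2 converges to pattern $i_*$.

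### A.4 The Cores Occupy Different Clusters

Write $i=i_*$, and let cluster 1 be the limiting core of group 1. Suppose it is also a core of group 2.

Let $\theta_{tq}\in[0,1]^{m'}$ list the fraction of each inner row that group $t$ assigns to cluster $q$. Use the normalized norm $\|\theta\|_*^2=\|\theta\|^2/m'$. The entries of $\theta_{tq}$ have mean $x_{tq}$, so $\|\theta_{tq}\|_*^2\le x_{tq}$. Consequently $\|\theta_{tq}\|_*\to0$ on shells, and likewise $\|\mathbf 1-\theta_{11}\|_*\to0$.

The inner moment of a cell is $(r-f_t)\theta_{tq}/m'$. Cluster 1 therefore contributes

$$\frac{\|\mathbf 1+i^{-2}\theta_{21}\|_*^2}{1+i^{-3}}+o(1)\le\frac{1+2i^{-3}+i^{-5}}{1+i^{-3}}+o(1)\le1+\frac5{8i^2}+o(1)$$

to $\widehat\Gamma_0$. Each of the other $i-1$ cores of group 2 contributes at most $i^{-2}+o(1)$. The remaining clusters contribute $o(1)$. Hence

$$\widehat\Gamma_0\le1+\frac1i-\frac3{8i^2}+o(1). \tag{10}$$

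Construct a competitor by permuting the cluster labels of group 2 so that cluster 1 becomes one of its shells. Then rearrange its inner mass, keeping each cell's total, so that each $\theta_{2q}$ is the indicator of an interval apart from at most two entries. Neither step changes $A_1$ or $A_2$.

Now $\|\theta_{2q}\|_*^2\to1/i$ on every core of group 2. Every core of either group shares its cluster with a shell of limiting mass at most $1$. The competitor thus satisfies

$$\liminf\widehat\Gamma_0\ge\frac1{1+r^{-3}}+\frac{i\cdot i^{-5}}{i^{-3}+r^{-3}}\ge\frac{1+1/i}{1+(k/r)^3}\ge1+\frac1i-\frac1{8k^2}.$$

This exceeds the limiting bound in (10) by at least $1/(4k^2)$. By (9), the competitor eventually has larger $\Gamma$, contradicting optimality in (7).

Cluster 1 is therefore a shell of group 2, which gives

$$p_{11}\to\frac r{r+1}>1-\gamma,\qquad \lim p_{21}\le\frac1{r+1}<\gamma.$$

All limiting cell masses are positive and all moments tend to zero in norm, so $\|\mathbf v_q\|\to0$. Every row has $\|\boldsymbol\xi\|\ge1$, so $\liminf\lambda\ge2$. Since the original sequence was arbitrary, part (ii) holds for all sufficiently large $m$.

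Finally, fix such an $m$ and approximate $P_1,P_2$ by equal-sized samples on their common support. Every cell of a limiting minimizer is occupied, so $\lambda$ is continuous there. By Lemma 2, the strict inequalities in (ii) hold for all finite minimizers of sufficiently large and accurate samples. Part (i) persists after increasing $C$. This proves Theorem 1. □

## B Derivation of the Upper Bound

### B.1 Normalization

Rescale so that $\lambda=1$ and $\|\mathbf h\|^2=\kappa$. Throughout, $\lesssim$ hides universal constants.

Put $a_{tq}=\ell_{tq}/p_{tq}$ and $c_q(\mathbf h)=\|\mathbf h-\mathbf u_q\|^2$. All squared distances are at most $4\kappa$, so $1\le a_{tq}\le4\kappa$. In particular $\kappa\ge1/4$, and

$$2p_{tq}^2\le g_{tq}=p_{tq}^2(c_q+2a_{tq})\le12\kappa p_{tq}^2. \tag{11}$$

Let $\underline p_t=\min_qp_{tq}>0$. For a pair $(s,t)$, write

$$D=D(P_s,P_t),\qquad \varepsilon=\mathrm{TV}(P_s,P_t),\qquad \Psi=12\kappa(\underline p_s^2+\underline p_t^2).$$

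Lemma 1 and (11) imply

$$0\le\psi_s,\psi_t\le\Psi,\qquad p_{sq}^2,\ p_{tq}^2\le\Psi/2,\qquad 1\le k^2\Psi. \tag{12}$$

The last inequality holds because some cell has mass at least $1/k$.

Within each cluster, unprimed symbols $p,a,g,\pi,P$ refer to whichever of the two groups has the larger cell. Primed symbols refer to the other group. Put $\delta=p-p'\ge0$ and $e=a'-a$, and define

$$X=\sum_qap\delta^2,\qquad Y=\sum_q\delta pp'|e|,\qquad E=\sum_qp'^3e^2,\qquad S=X+Y+E,$$

$$Z=\int(\psi_s-\psi_t)\,d(P_s-P_t).$$

We will bound $X$, which measures the difference between the two profiles.

### B.2 Consequences of First-Order Optimality

**Lemma 4.** $S\lesssim|Z|+k^2E+k\kappa\Psi D$.

*Proof.* By Lemma 1, $\sum_q\int g_{sq}\,d\pi_{sq}=\int\psi_s\,dP_s$, while $\sum_q\int g_{sq}\,d\pi_{tq}\ge\int\psi_s\,dP_t$. Combining these with the corresponding relations for $t$ gives

$$Z\ge\sum_q\int(g-g')\,d(\pi-\pi')=\sum_q\big[3a(p+p')\delta^2-ep'(p+3p')\delta\big]\ge3X-4Y. \tag{13}$$

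We bound each summand of $Y$.

*Case 1: $p\le3p'$.* Since $a\ge1$, the arithmetic–geometric mean inequality gives $\delta pp'|e|\le\frac12ap\delta^2+\frac32p'^3e^2$.

*Case 2: $p>3p'$ and $|e|\le a$.* Here $p'\le\delta/2$, so the summand is at most $\frac12ap\delta^2$.

*Case 3: $p>3p'$ and $|e|>a$.* Since $a'>0$, we have $e>a$. Let $\mathcal N=\{c_q\le2a\}$. Markov's inequality gives $P(\mathcal N)\ge p/2$.

If $P'(\mathcal N)\ge p/8$, some cell of the primed group contains mass at least $p/(8k)$ from $\mathcal N$. At a row $\mathbf h\in\mathcal N$ in that cell, Lemma 1 and (11) give

$$2\Big(\frac p{8k}\Big)^2\le g'(\mathbf h)\le p'^2(2a+2a')\le6p'^2e.$$

Thus $\delta pp'e\le p^2p'e\le192k^2p'^3e^2$.

If instead $P'(\mathcal N)<p/8$, Cauchy–Schwarz gives

$$D\ge\frac{(P(\mathcal N)-P'(\mathcal N))^2}{P(\mathcal N)+P'(\mathcal N)}\ge\frac p5.$$

By (12), $\delta pp'e\le4\kappa p^3\le10\kappa\Psi D$.

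Summing over clusters yields $Y\le\frac12X+192k^2E+10k\kappa\Psi D$. Substitution into (13) bounds $X$, and hence $Y$ and $S$. □

**Lemma 5.** $|Z|\le2\Psi\varepsilon$ *and* $|Z|\lesssim\sqrt{\Psi DS}+\Psi D$.

*Proof.* Put $f=\psi_s-\psi_t$. Then $|f|\le\Psi$, which proves the first bound.

Nonnegative numbers satisfy $x+y\le4\min\{x,y\}+(x-y)^2/(x+y)$. Together with Cauchy–Schwarz, this gives

$$Z^2\le D\int f^2\,d(P_s+P_t)\le4D\int f^2\,d\min\{P_s,P_t\}+\Psi^2D^2. \tag{14}$$

On the support of $\pi_{tq}$ we have $f\le g_{sq}-g_{tq}$. On the support of $\pi_{sq}$ we have $-f\le g_{tq}-g_{sq}$. Use the first relation where $f>0$ and the second where $f<0$ to obtain

$$\int f^2\,d\min\{P_s,P_t\}\le\sum_q\int\min\{|g-g'|,\Psi\}^2\,d(\pi+\pi'). \tag{15}$$

Since $g'=(p'/p)^2g+2p'^2e$,

$$|g-g'|\le2\delta g/p+2p'^2|e|.$$

On the support of $\pi+\pi'$, we claim that

$$\min\{2\delta g/p,\Psi\}^2\le20\Psi g\,\delta^2/p^2.$$

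If $p>2p'$, bound the squared minimum by the product of its arguments and use $\delta/p>1/2$. If $p\le2p'$, it suffices to show $g\le5\Psi$. On the support of $\pi$ we have $g\le\Psi$, and hence $2p^2a\le\Psi$. On the support of $\pi'$ we then have $g\le4g'+2p^2a\le5\Psi$. This proves the claim.

Finally,

$$\frac{\delta^2}{p^2}\int g\,d(\pi+\pi')=\delta^2\big[3pa+p'(3a+e)\big]\le6ap\delta^2+\delta pp'|e|,$$

and (12) gives $(2p'^2e)^2(p+p')\le4\Psi p'^3e^2$. The right side of (15) is therefore $\lesssim\Psi S$. Now apply (14). □

### B.3 A Consequence of Global Optimality

Write $\langle\cdot\rangle$ for the average over ordered pairs $(s,t)$ with weights $\rho_s\rho_t$.

**Lemma 6.** $\langle E\rangle\lesssim\kappa\langle|Z|\rangle+\kappa^2\langle\varepsilon^2\rangle$.

*Proof.* Let $\boldsymbol\mu_{tq}$ be the mean of cell $(t,q)$, and put $M_t=\sum_qp_{tq}^3\|\boldsymbol\mu_{tq}-\mathbf u_q\|^2$. Because all rows have the same norm,

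$$a_{sq}-a_{tq}=-2\,\mathbf u_q^\top(\boldsymbol\mu_{sq}-\boldsymbol\mu_{tq}).$$

This is the only step that needs equality of the norms. It gives

$$E\le8\kappa(M_s+M_t). \tag{16}$$

Fix $s$, and build a competitor in which every group copies group $s$. Use the centers $\boldsymbol\mu_{sq}$, and send row $\mathbf h$ to cluster $q$ with probability $K_q(\mathbf h)=\pi_{sq}(\mathbf h)/P_s(\mathbf h)$. If $P_s(\mathbf h)=0$, send it to a cluster minimizing $g_{sq}(\mathbf h)$.

The new cell of group $t$ is $\pi_{sq}+\nu_q$, where $\nu_q=K_q(P_t-P_s)$. Writing $\eta_q=\|\nu_q\|_1$, we have

$$\sum_q\eta_q=2\varepsilon,\qquad \sum_q\int g_{sq}\,d\nu_q=\int\psi_s\,d(P_t-P_s).$$

For the next calculation, drop the indices $s,q$ and write $\nu(F)=\int F\,d\nu$. Put $j=\|\boldsymbol\mu-\mathbf u\|$, $c^*=\|\mathbf h-\boldsymbol\mu\|^2$, and $\ell^*=\int c^*d\pi=\ell-pj^2$. The new cell has cost

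$$p^2\ell^*+\big[p^2\nu(c^*)+2p\ell^*\nu(1)\big]+\Big[2p\,\nu(1)\nu(c^*)+\nu(1)^2\int c^*\,d(\pi+\nu)\Big].$$

The second bracket is at most $12\kappa\eta^2$. Since $|c^*-c|\le4\sqrt\kappa\,j$ and $j\le2\sqrt\kappa$, the first bracket is at most

$$\nu(g)+8\sqrt\kappa\,p^2j\eta\le\nu(g)+\tfrac12p^3j^2+32\kappa\eta^2.$$

Sum over clusters and groups. Global optimality gives

$$R\le\sum_qp_{sq}^2\ell_{sq}-\tfrac12M_s+\sum_t\rho_t\Big[\int\psi_s\,d(P_t-P_s)+176\kappa\varepsilon^2\Big].$$

Now average over $s$ with weights $\rho_s$. The first sum averages to $R$. By symmetry, the integral averages to $-\frac12\langle Z\rangle$. Hence

$$\sum_s\rho_sM_s\le-\langle Z\rangle+352\kappa\langle\varepsilon^2\rangle.$$

Together with (16), this proves the lemma. □

### B.4 Proof of Theorem 2

Lemmas 4 and 6 give

$$\langle S\rangle\lesssim k^2\kappa\langle|Z|\rangle+k^2\kappa^2\langle\varepsilon^2\rangle+k\kappa\langle\Psi D\rangle. \tag{17}$$

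Apply Lemma 5, Cauchy–Schwarz, and $\varepsilon^2\le D\le k^2\Psi D$. Then

$$\langle S\rangle\lesssim k^2\kappa\sqrt{\langle\Psi D\rangle\langle S\rangle}+k^4\kappa^2\langle\Psi D\rangle,$$

so $\langle S\rangle\lesssim k^4\kappa^2\langle\Psi D\rangle$.

In every cluster, the larger mass satisfies $p^2\ge\max\{\underline p_s^2,\underline p_t^2\}\ge\Psi/(24\kappa)$. Therefore

$$S\ge\sum_qp\delta^2\ge\frac{\Psi}{24\kappa}D(\mathbf p_s,\mathbf p_t). \tag{18}$$

It follows that

$$\langle\Psi D(\mathbf p_s,\mathbf p_t)\rangle\lesssim k^4\kappa^3\langle\Psi D(P_s,P_t)\rangle. \tag{19}$$

For $T=2$, the diagonal terms vanish and the common weight cancels. This proves (4).

Next let $\varepsilon_*=\max_{s,t}\mathrm{TV}(P_s,P_t)$. If $\kappa\varepsilon_*\le1$, use $|Z|\le2\Psi\varepsilon_*$, $D\le2\varepsilon_*$ and $1\le k^2\Psi$ in (17). This gives $\langle S\rangle\lesssim k^4\kappa\varepsilon_*\langle\Psi\rangle$. By (18),

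$$\langle\Psi D(\mathbf p_s,\mathbf p_t)\rangle\lesssim k^4\kappa^2\varepsilon_*\langle\Psi\rangle. \tag{20}$$

If $\kappa\varepsilon_*>1$, then (20) is immediate from $D(\mathbf p_s,\mathbf p_t)\le2$ and $\kappa\ge1/4$.

By symmetry, the ratio $\langle\Psi D(\mathbf p_s,\mathbf p_t)\rangle/\langle\Psi\rangle$ is an average of $\sum_t\rho_tD(\mathbf p_s,\mathbf p_t)$ over $s$, with weights proportional to $\rho_s\underline p_s^2$. Choose $s$ for which this sum is at most the average. Since $\bar{\mathbf p}$ minimizes the weighted sum of squared distances,

$$\Delta_{\rm prof}\le\sum_t\rho_t\|\mathbf p_t-\mathbf p_s\|^2\le2\sum_t\rho_tD(\mathbf p_s,\mathbf p_t).$$

Now (19) and (20) give (3). □

### B.5 Proof of Proposition 1

Return to the unscaled association vectors. Suppose no row carries more than half of a cell's mass. Two independent draws $\mathbf h,\mathbf h'$ from that cell then differ with probability at least $1/2$. Its average distortion is therefore at least $\frac12\mathbb E\|\mathbf h-\mathbf h'\|^2\ge\frac12$.

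This applies to each group's largest cell, whose mass is at least $1/k$. The prices in that cell are consequently at least $k^{-2}$. Since $g_{tq}\le12mp_{tq}^2$, Lemma 1 forces

$$p_{tq}\ge\frac1{k\sqrt{12m}}\ge\frac2{7k\sqrt m}$$

for every cell. By diffuseness, no row carries more than half of any cell's mass. Hence $\lambda\ge1/2$. □

## C Derivation for Unequal Norms

We prove Theorem 3. Call $\pm1$ the inner points and $\pm2/\gamma$ the outer points.

### C.1 The Optimum for One Group

In this subsection, asymptotic notation refers to $\gamma\to0$. Separating inner from outer points, with both centers at zero, costs $(1-\gamma)^3+4\gamma=1+o(1)$.

At a minimizer for $P$, let $(p,\ell,u)$ describe the larger cell and $(p',\ell')$ the smaller cell. Since $p\ge1/2$, we have $\ell=O(1)$. The larger cell has inner mass at least $1/2-\gamma$, so $u=O(1)$. Its outer mass is therefore $O(\gamma^2)$.

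The smaller cell thus contains mass $\gamma/2-O(\gamma^2)$ at each outer point. Using also $p'^2\ell'=O(1)$, we get

$$\ell'\ge(4-o(1))/\gamma,\qquad (1-o(1))\gamma\le p'=O(\sqrt\gamma).$$

The larger cell now has mass $1/2-o(1)$ at each inner point, so $\ell\ge(1-o(1))(1+u^2)$. Comparing with the cost $1+o(1)$ gives $u=o(1)$ and $\ell=1+o(1)$.

An inner point consequently has price $3+o(1)$ in the larger cell and at least $2p'\ell'\ge8-o(1)$ in the smaller cell. An outer point has price $\Omega(\gamma^{-2})$ in the larger cell and at most $3p'^2(4/\gamma)^2=O(\gamma^{-1})$ in the smaller cell.

For small $\gamma$, Lemma 1 forces exact separation of inner and outer points. Both centers are then zero, $\lambda=1$, and all price comparisons are strict.

### C.2 Two Groups

Fix such a $\gamma$. If both laws equal $P$, the two groups can attain the one-group optimum simultaneously. Each must therefore attain it at every population minimizer.

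Now consider laws near $P$, or large samples whose empirical laws are near $P$. By Lemma 2, their minimizers are near the minimizers just described, so the strict price comparisons persist. In the finite case, moving one object changes $nR$ by its price difference plus $O(1/n_0)$. In both cases, each group must separate inner and outer points exactly, and $\lambda>1/2$.

Up to relabeling, two allocations remain. The *aligned* allocation puts the two inner cells together. The *crossed* allocation puts each inner cell with the other group's outer cell. When both outer masses are below $2\gamma$, the crossed allocation has $\Delta_{\rm prof}\ge\frac12(1-4\gamma)^2$.

The within-cell variances are the same for both allocations. When cells of masses $p,p'$ and means $\mu,\mu'$ share an optimal center, they add

$$\frac{p^3p'^3}{p^3+p'^3}(\mu-\mu')^2 \tag{21}$$

to $2R$. Let $\mu_t$ and $\nu_t$ be the inner and outer means of group $t$. Put $\alpha=(1-\gamma)^3$ and $\beta=\gamma^3$. Up to factors tending to one as the laws approach $P$, the two sums of (21) are

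$$A_{\rm al}=\frac\alpha2(\mu_1-\mu_2)^2+\frac\beta2(\nu_1-\nu_2)^2,$$

$$A_{\rm cr}=\frac{\alpha\beta}{\alpha+\beta}\big[(\mu_1-\nu_2)^2+(\mu_2-\nu_1)^2\big].$$

**Population laws.** Perturb only the balance between the inner points, so that $\mu_1=-\mu_2=\epsilon\ne0$ and $\nu_1=\nu_2=0$. The formulas are then exact, and

$$A_{\rm cr}=\frac{2\alpha\beta}{\alpha+\beta}\epsilon^2<2\alpha\epsilon^2=A_{\rm al}.$$

Every minimizer is crossed for all sufficiently small $\epsilon$. As $\epsilon\to0$, the distance between the laws vanishes while $B^2/\lambda$ stays bounded.

**Independent samples.** By the central limit theorem, jointly as $n_0\to\infty$,

$$\sqrt{n_0}\,\mu_t\Rightarrow\frac{\zeta_t}{\sqrt{1-\gamma}},\qquad \sqrt{n_0}\,\nu_t\Rightarrow2\gamma^{-3/2}\zeta_t',$$

where $\zeta_1,\zeta_2,\zeta_1',\zeta_2'$ are independent standard normals. Thus $n_0(A_{\rm al}-A_{\rm cr})$ converges in distribution to a quadratic form in these variables. As $\gamma\to0$, that form converges pointwise to

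$$\tfrac12(\zeta_1-\zeta_2)^2-2(\zeta_1'+\zeta_2')^2.$$

This is positive with probability $\frac2\pi\arctan\frac12>0.29$. By Fatou's lemma, the limiting form is positive with probability above $0.28$ for every sufficiently small fixed $\gamma$. By the portmanteau theorem, the crossed allocation is then strictly better with probability above $0.27$ for all large $n_0$. The empirical laws converge to $P$ in probability, so every finite minimizer is crossed and satisfies the stated inequalities with probability above $1/4$. □
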